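\documentclass[reqno]{amsart}
\usepackage{amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\p}{\partial}
\newcommand{\cA}{\mathcal A}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\rb}{\operatorname{rb}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\def\Limsup{\mathop{{\rm Lim}\,{\rm sup}}}

\begin{document}

\title[Piecewise Smooth Functions as Convex Composites]{Piecewise Smooth Functions as Convex Composites: Gradient Consistency and a Balance Law for Full Amenability}
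\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study which piecewise smooth functions are convex composite. A continuous selection of finitely many $C^1$ functions has an epi-smoothing function that is gradient consistent for the limiting subdifferential if and only if it is a maximum of finitely many $C^1$ functions. Our main results concern full amenability, that is, representation as a convex piecewise linear-quadratic function of a $C^2$ map. A continuously differentiable, piecewise $C^3$ function can be fully amenable only if its third directional derivatives obey a linear balance law. For continuously differentiable functions with $C^\infty$ pieces, the law is also sufficient in two settings: the pieces are polyhedral, or they meet along a single edge of codimension two and either the walls are semialgebraic or the dimension is two. The law is not sufficient for analytic walls in $\R^3$, where full amenability can depend on whether a parameter is rational. As an application, we show that Moreau envelopes do not preserve full amenability, even for two smooth convex constraints with linearly independent gradients.
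\end{abstract}

\keywords{convex composite function, full amenability, piecewise smooth function, epi-smoothing, gradient consistency, Moreau envelope}
\subjclass[2020]{49J52, 49J53, 41A15, 90C30}

\maketitle

\section{Introduction}\label{sec:intro}

A large part of nonsmooth optimization deals with functions that are given in the form $f=g\circ H$, with $g$ convex and $H$ smooth. Burke and Hoheisel \cite{BH}, building on work of Beck and Teboulle \cite{BT} and Chen \cite{Chen}, smooth such a function by smoothing $g$. Under a constraint qualification, they prove that the limits of the resulting gradients are exactly the subgradients of $f$. They also show that Moreau envelopes preserve a class of piecewise linear-quadratic outer functions. Compositions of a convex piecewise linear-quadratic $g$ with a $C^2$ map $H$ form the {\em fully amenable} functions of Rockafellar and Poliquin \cite{PR,Roc88}, a basic class in second-order variational analysis \cite{MMS,RW}.

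These theories start from a representation and do not say when one exists. In this paper we take up that question for piecewise smooth functions.

At first order we obtain a converse to the result of \cite{BH}. If a continuous selection of finitely many $C^1$ functions admits any gradient consistent epi-smoothing function, then it is convex composite, and in fact a finite maximum of $C^1$ functions (Theorem \ref{th:first}). It is natural to expect the same at second order, so that at least every differentiable function with smooth pieces would be fully amenable. This is false, and our main results identify the obstruction. Call $f$ {\em balanced} at $x$ if its third directional derivative $f'''(x;\cdot)$ is a sum of products of a piecewise linear function and a quadratic form. For continuously differentiable $f$ we prove the following.
\begin{itemize}
\item[a)] If $f$ is piecewise $C^3$ and fully amenable, then it is balanced, although the inner map has only two derivatives (Theorem \ref{th:nec}).
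\item[b)] If $f$ has $C^\infty$ pieces on a polyhedral subdivision, in any dimension, then it is fully amenable at a point if and only if it is balanced near that point (Theorem \ref{th:poly}).
\item[c)] The same equivalence holds for $C^\infty$ pieces whose curved walls meet along one edge of codimension two, provided that the walls are semialgebraic or the dimension is two (Theorem \ref{th:edge}).
\item[d)] The proviso in c) cannot be dropped. There are balanced functions $f_r$ on $\R^3$, with analytic pieces and walls, that are fully amenable at a given point exactly when $r$ is rational (Theorem \ref{th:rational}).
\end{itemize}
For example, the squared distance to a half-disc is not fully amenable at the corners.

The closest earlier characterizations known to us allow infinitely many pieces. They are Spingarn's theorem on lower-$C^1$ functions \cite{Spi} and the description of lower-$C^2$ functions in \cite[Theorem 10.33]{RW}. Rockafellar \cite{Roc03} found an obstruction to piecewise smoothness itself, and representations of piecewise linear-quadratic functions are studied in \cite{CCHP}. For limits of gradients of general smooth approximations see \cite{CR,Sche}. Two of our tools come from other subjects. Summing jumps around a face of codimension two is standard for multivariate splines \cite{Bil}. The derivation in Section \ref{sec:curved} was suggested by the role of K\"ahler differentials in the theory of the Dehn invariant \cite{Dup}.

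Section \ref{sec:prelim} collects definitions, and Section \ref{sec:first} treats the first-order problem. In Section \ref{sec:law} we derive the balance law. Its sufficiency is studied in Section \ref{sec:poly} for polyhedral pieces and in Section \ref{sec:curved} for curved walls. Section \ref{sec:con} applies the results to Moreau envelopes in constrained optimization.

{\em Notation:} We write $t_+=\max\{t,0\}$, and $\mathbf 1_S$ is the function equal to $1$ on $S$ and $0$ elsewhere. The relative interior and relative boundary of a convex set $Z$ are $\ri Z$ and $\rb Z$. The Jacobian of $H$ is $H'$, and $\p f$ is the limiting subdifferential. For a symmetric matrix $B$ we put $B(v,w)=\ip{v}{Bw}$. Linear forms are identified with vectors.

\section{Preliminaries}\label{sec:prelim}

A {\em fan} is a finite family $\Sigma$ of polyhedral cones that covers $\R^n$, is closed under taking faces, and in which any two cones meet in a common face. Its cones of dimension $n$ and $n-1$ are {\em chambers} and {\em walls}. Any two chambers containing a cone $Z$ can be joined by crossing walls that contain $Z$. A map is {\em piecewise linear} if it is linear on each cone of some fan.

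A map $f$ is $PC^k$ on an open set if it is continuous and $f(x)\in\{f_1(x),\dots,f_m(x)\}$ for fixed $C^k$ maps $f_i$. Put $I(x)=\{i\mid f(x)=f_i(x)\}$. We use the following standard facts, see \cite{Scho}. The sets $S_i=\cl\inte\{f=f_i\}$ cover the domain. A continuous selection of finitely many linear maps is piecewise linear. A $PC^1$ map is locally Lipschitz, and $f'(x;\cdot)$ is a continuous selection of the $f_i'(x)$, $i\in I(x)$. In the scalar case, every subgradient at $x$ lies in the convex hull of these gradients. If $f$ is both $C^1$ and $PC^k$, then $\nabla f$ is $PC^{k-1}$.

Two $C^3$ functions of $t$ with different cubic Taylor polynomials at $0$ differ for all small $t>0$. Hence a $PC^3$ function has an expansion
\[
f(x+tw)=f(x)+tf'(x;w)+\tfrac{t^2}2f''(x;w)+\tfrac{t^3}6f'''(x;w)+o(t^3)\qquad(t\downarrow0).
\]
Its coefficients are those of any $f_i$ that is active along a sequence $x+t_kw$ with $t_k\downarrow0$.

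Let $S$ be nonempty and closed, $d=\dist(\cdot\mid S)$ and $\varepsilon>0$. A {\em Whitney partition} for $S$ is a locally finite $C^\infty$ partition of unity $\{\chi_Q\}$ on $\R^n\setminus S$ with bounded overlap and $\|\nabla^k\chi_Q\|\le C_kd^{-k}$, such that the diameter of each support is at most $\varepsilon$ times its distance to $S$. Such partitions exist \cite[Chapter VI]{Ste}.

A function is {\em piecewise linear-quadratic} (PLQ) if its domain is a finite union of polyhedra, on each of which it is a polynomial of degree at most two.

\begin{definition}[Full amenability {\cite[Definition 10.23]{RW}}]
A function $f$ is {\em fully amenable} at $\bar x\in\dom f$ if $f=g\circ H$ near $\bar x$, where $g$ is proper, convex and PLQ, $H$ is $C^2$, and $H'(\bar x)^Ty\ne0$ for every nonzero normal $y$ to $\dom g$ at $H(\bar x)$.
\end{definition}

If $f$ is finite near $\bar x$, the last condition says that $H(\bar x)\in\inte\dom g$. Indeed, for each normal $y$ the function $\ip yH$ then has a local maximum at $\bar x$.

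By a {\em quadratic spline} we mean a $C^1$ function that is a quadratic form on each chamber of a fan. Given $\bar x$, let $\cA$ be the vector space of germs at $\bar x$ of the form
\[
\phi+\sum_{k=1}^Kh_k\circ H_k,\qquad h_k\text{ quadratic splines},\quad \phi,H_k\in C^2 .
\]

\begin{lemma}\label{lem:A}
The elements of $\cA$ are $C^1$ and fully amenable. If $h$ is a quadratic spline, $a$ is a bounded function, and $H$ and $aH$ are $C^2$, then $a\cdot(h\circ H)\in\cA$. In particular, $\cA$ is closed under multiplication by $C^2$ functions.
\end{lemma}

\begin{proof}
The gradients $\nabla h_k$ are Lipschitz, so $g(t,u)=t+\sum_k(h_k(u_k)+\rho\|u_k\|^2)$ is convex for large $\rho$. Compose $g$ with $(\phi-\rho\sum_k\|H_k\|^2,H_1,\dots,H_K)$. For the second claim, take $R>\sup|a|$ and note that $4Ra\,h(H)=h(RH+aH)-h(RH-aH)$.
\end{proof}

\section{Gradient Consistency and Finite Max Functions}\label{sec:first}

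Following \cite{BH}, an {\em epi-smoothing function} for $f$ is a family of $C^1$ functions $s(\cdot,\mu)$ that epi-converges to $f$ as $\mu\downarrow0$. We call it {\em gradient consistent} if
\[
\Limsup_{x\to\bar x,\ \mu\downarrow0}\nabla_xs(x,\mu)=\p f(\bar x)\qquad\text{for all }\bar x .
\]
No convex hull is taken here.

\begin{theorem}\label{th:first}
Let $f:\R^n\to\R$ be a continuous selection of $m$ functions of class $C^1$. The following are equivalent:
\begin{itemize}
\item[a)] $f$ has a gradient consistent epi-smoothing function.
\item[b)] There is no $x$ for which $\p f(x)$ consists of exactly two points.
\item[c)] $f'(x;v)+f'(x;-v)\ge0$ for all $x$ and $v$.
\item[d)] $f$ is the maximum of at most $m$ functions of class $C^1$.
\item[e)] $f=g\circ H$ with $g$ finite and convex and $H$ of class $C^1$.
\end{itemize}
\end{theorem}

\begin{proof}
Clearly d) implies e), and e) implies a) by \cite[Section 5]{BH}.

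a) $\Rightarrow$ b). Suppose that $\p f(\bar x)=\{a,b\}$ with $a\ne b$. Along any sequence $\mu_k\downarrow0$, each subgradient at $\bar x$ is a cluster point of gradients $\nabla_xs(x^k,\mu_k)$ with $x^k\to\bar x$ \cite[Corollary 8.47]{RW}. Passing to a subsequence twice, we obtain $x^k,y^k\to\bar x$ at which the gradients of $s(\cdot,\mu_k)$ tend to $a$ and $b$. For large $k$, some gradient on the segment $[x^k,y^k]$ has distance $\|a-b\|/2$ from $a$. A cluster point of these gradients contradicts a).

b) $\Rightarrow$ c). Among the points where c) fails, choose $\bar x$ with the fewest active indices, and let $v$ be a corresponding direction. Call $\ip{\nabla f_i(\bar x)}v$ the slope of $f_i$. Choose $\gamma$ different from all slopes with $f'(\bar x;v)<\gamma<-f'(\bar x;-v)$. Then $t\mapsto f(\bar x+tv)-\gamma t$ has a strict local maximum at $0$. Hence, for small $z\perp v$, the function $t\mapsto f(\bar x+z+tv)-\gamma t$ has a local maximizer $t(z)$, with $t(z)\to0$ as $z\to0$. Neither one-sided derivative vanishes there, so c) fails at $x(z)=\bar x+z+t(z)v$. By minimality, $I(x(z))=I(\bar x)$.

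There are $i,j\in I(\bar x)$ with different slopes. For every such pair, $\{f_i=f_j\}$ is locally a $C^1$ hypersurface that meets each line parallel to $v$ once. It must therefore be $\Gamma=\{x(z)\}$. All functions active at $\bar x$ agree on $\Gamma$, so those with equal slopes have equal gradients at $\bar x$. On each side of $\Gamma$, functions with different slopes never agree, so only one slope is active there. Let $a\neq b$ be the gradients at $\bar x$ that belong to the two sides. Regular subgradients on the two sides tend to $a$ and $b$, and they exist at a dense set of points. On $\Gamma$ there are none, since c) fails there. Thus $\p f(\bar x)=\{a,b\}$.

c) $\Rightarrow$ d). Work in a large ball, and let $\omega$ be a common modulus of continuity of the $\nabla f_j$ there, positive on $(0,\infty)$. Let $x\in\inte\{f=f_i\}$ and $y=x+\ell v$, with $\|v\|=1$ and $\ell>0$. On $[x,y]$, all one-sided slopes of $f$ are within $\omega(\ell)$ of the $m$ numbers $\gamma_j=\ip{\nabla f_j(x)}v$. Hence some $\gamma\in[\gamma_i-3m\omega(\ell),\gamma_i)$ is not such a slope. The function $t\mapsto f(x+tv)-\gamma t$ has positive derivative at $0$, and by c) it has no local maximum in $(0,\ell)$. Its maximum on $[0,\ell]$ is thus attained at $\ell$, which gives
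\[
f(y)\ge f_i(y)-(3m+1)\,\omega(\ell)\,\ell .
\]
By continuity this holds for all $x\in S_i$. So, if $S_i\ne\emptyset$, then $e_i=(f_i-f)_+$ is $o(\dist(\cdot\mid S_i))$, uniformly on bounded sets. With a Whitney partition for $S_i$, put $\varphi_i=\sum_Q(\max_{\operatorname{supp}\chi_Q}e_i)\chi_Q$ off $S_i$ and $\varphi_i=0$ on $S_i$. Then $\varphi_i\ge e_i$. Near $S_i$ we have $\varphi_i=o(\dist(\cdot\mid S_i))$ and $\nabla\varphi_i=o(1)$, so $\varphi_i$ is $C^1$. Finally, $f=\max\{f_i-\varphi_i\mid S_i\ne\emptyset\}$.
\end{proof}

\section{The Balance Law}\label{sec:law}

We now turn to full amenability.

\begin{definition}[Balance]
A $PC^3$ function $f$ is {\em balanced} at $x$ if
\[
f'''(x;w)=\Lambda(w)(w,w)\qquad\forall w\in\R^n
\]
for some piecewise linear map $\Lambda$ from $\R^n$ to the symmetric matrices.
\end{definition}

Equivalently, $f'''(x;\cdot)$ is a finite sum of products of a piecewise linear function and a quadratic form. Balance is a linear condition on $f$, and it can be checked by the following finite test.

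\begin{lemma}\label{lem:test}
Let $\tau$ be continuous and equal to a cubic form on each chamber of a fan $\Sigma$. Write its jump across a wall as $\nu(w)B(w,w)$, where $\nu\ne0$ is a linear form vanishing on the wall and $B$ is symmetric. Then $\tau(w)=\Lambda(w)(w,w)$ for a piecewise linear $\Lambda$ if and only if, for each cone of codimension two, the jumps met on one turn around that cone satisfy
\begin{equation}\label{eq:test}
\sum_j\nu_j(u)\,B_j(w,w)=0\qquad\forall u,w\in\R^n .
\end{equation}
In that case $\Lambda$ is linear on each chamber of $\Sigma$, and $\Lambda(u)$ has the jumps $\nu(u)B$.
\end{lemma}

\begin{proof}
Given $\Lambda$, refine $\Sigma$ so that $\Lambda$ is linear on each chamber. Across a wall, $\Lambda(u)$ jumps by $\nu(u)B'$ for some $B'$, and so $\tau$ jumps by $\nu(w)B'(w,w)$. Hence $B'=B$ on the old walls and $B'=0$ on the new ones. The jumps of $\Lambda$ along a closed path add up to zero, which is \eqref{eq:test}.

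Conversely, choose a linear $\Lambda$ representing $\tau$ on one chamber, and continue it by adding the jumps $\nu(u)B$. The complement of the cones of codimension at least three is simply connected. Therefore \eqref{eq:test} makes the result independent of the path.
\end{proof}

For $u=w$, equation \eqref{eq:test} always holds. The content of the law is that $u$ and $w$ may differ.

\begin{lemma}\label{lem:coord}
For functions that are $C^1$ and $PC^3$, balance is invariant under $C^\infty$ changes of coordinates.
\end{lemma}

\begin{proof}
Let $\Psi(w)=Aw+\frac12K(w,w)+O(\|w\|^3)$. The map $\nabla f$ is Lipschitz and has a piecewise linear directional derivative $G$ at $0$. Hence
\[
f(\Psi(tw))=f(tAw)+\ip{\nabla f(0)+tG(Aw)}{\Psi(tw)-tAw}+o(t^3).
\]
So $(f\circ\Psi)'''(0;w)$ is the sum of $f'''(0;Aw)$, $3\ip{G(Aw)}{K(w,w)}$ and a cubic form.
\end{proof}

A differentiable composition may have a nondifferentiable outer function. The next lemma shows that the multiplier term in its Hessian is nevertheless continuous.

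\begin{lemma}\label{lem:cont}
Let $g$ be convex and PLQ, with $g=g_j$ on full-dimensional polyhedra $P_j$ whose union is $\dom g$. Let $O\subset\R^n$ be open and let $H:O\to\dom g$ be $C^2$. Suppose that, for each $x$, the vector $H'(x)^Ty$ does not depend on $y\in\p g(H(x))$. Put
\[
M_j(x)=\sum_k\p_kg_j(H(x))\nabla^2H_k(x),\qquad
\kappa(x,v)=\max_{j:\,H(x)\in P_j}M_j(x)(v,v).
\]
Then $\kappa(x,v)=M(x)(v,v)$ for a continuous matrix field $M$ on $O$, and $M=M_j$ on $O_j:=\inte H^{-1}(P_j)$.
\end{lemma}

\begin{proof}
Note that $\nabla g_j(u)\in\p g(u)$ for $u\in P_j$. Suppose that $H(x+t_kv)\in P_j$ for some $t_k\to0$, $t_k\ne0$. If $u=H(x)\in P_i$, then $y=\nabla g_i(u)-\nabla g_j(u)$ is normal to $P_j$ at $u$, and $H'(x)^Ty=0$. Expanding the inequality $\ip y{H(x+t_kv)-H(x)}\le0$ gives $M_i(x)(v,v)\le M_j(x)(v,v)$. Thus $\kappa(x,v)=M_j(x)(v,v)$. This has two consequences. The identity holds for all $x\in O_j$ and all $v$, and $\kappa(\cdot,v)$ is continuous along lines parallel to $v$.

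Fix $x$, and let $v$ be such that distinct matrices $M_j(x)$ give distinct numbers $M_j(x)(v,v)$. Surround these numbers by disjoint open intervals. For $x'$ near $x$ and $v'$ in a small ball $V$ about $v$, the value $\kappa(x',v')$ lies in one of the intervals. The interval does not change when $v'$ varies in $V$, or when $x'$ moves parallel to $v'$. Since $V$ contains a basis, the interval is the same for all $x'$ near $x$. Therefore $\kappa(x,v)=M_j(x)(v,v)$ whenever $x\in\cl O_j$, and by density this holds for all $v$. The sets $\cl O_j$ cover $O$, so $M:=M_j$ on $\cl O_j$ is well defined and continuous.
\end{proof}

We can now prove that the law is necessary. No constraint qualification is used.

\begin{theorem}\label{th:nec}
Let $f$ be $C^1$ and $PC^3$ near $\bar x$. If $f=g\circ H$ near $\bar x$, with $g$ convex PLQ and $H$ of class $C^2$, then $f$ is balanced at every point near $\bar x$.
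\end{theorem}

\begin{proof}
It suffices to prove balance at $\bar x$. We may assume that $\bar x=0$, $H(0)=0$ and $g(0)=0$. Restricting to the span of $\dom g$, we may take the pieces $P_j$ to be full-dimensional. Near $0$ they are cones, and $g(u)=\ip{b_j}u+\frac12Q_j(u,u)$ on $P_j$.

For $y\in\p g(H(x))$, the function $f-\ip yH$ is minimal at $x$, so $H'(x)^Ty=\nabla f(x)$. Thus Lemma \ref{lem:cont} applies to $g$ and yields a field $M$. The convex function $p=g'(0;\cdot)$ has the pieces $\ip{b_j}\cdot$. For small $u\in\dom g$,
\[
g(u)=\tfrac12p(u)+\tfrac14g(2u),\qquad\text{and so}\qquad\p g(u)\supset\tfrac12\p p(u)+\tfrac12\p g(2u).
\]
Since $\p g(2u)\neq\emptyset$, the lemma applies to $p$ as well, and it yields a field $M^0$.

The field $N=3M-2M^0$ is continuous. On $O_{ij}=\inte\{f=f_i\}\cap O_j$ the chain rule gives $\nabla^2f_i=H'^TQ_jH'+M$. Hence, on $\cl O_{ij}$,
\[
N=N_{ij}:=\nabla^2f_i-H'^TQ_jH'+2\sum_k(Q_jH)_k\nabla^2H_k .
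\]
Each $N_{ij}$ is differentiable at $0$. For the last term this follows from $H(0)=0$ and the continuity of $\nabla^2H_k$. Let $L_{ij}$ be the derivative. In $L_{ij}(w)(w,w)$ the last two terms contribute $\mp2\ip{Q_jH'(0)w}{H''(0)(w,w)}$ and cancel, so that
\begin{equation}\label{eq:cancel}
L_{ij}(w)(w,w)=f_i'''(0;w).
\end{equation}

Keep only the sets $\cl O_{ij}$ that contain $0$. They cover a neighborhood of $0$; let $J$ be their number. Put $\Lambda_t(w)=(N(tw)-N(0))/t$. If $tw\in\cl O_{ij}$, then $\Lambda_t(w)=L_{ij}(w)+o(1)$ as $t\downarrow0$, uniformly for bounded $w$. For fixed $w$, the continuous curve $t\mapsto\Lambda_t(w)$ approaches a finite set, so it has a limit $\Lambda(w)$. Any segment near $0$ can be cut into at most $J$ parts, each of which has both endpoints in one set $\cl O_{ij}$. Hence
\[
\|\Lambda_t(w)-\Lambda_t(w')\|\le\max_{ij}\|L_{ij}\|\,\|w-w'\|+o(1).
\]
So $\Lambda$ is a continuous selection of the $L_{ij}$, and it is piecewise linear. Given $w$, choose $i,j$ with $t_kw\in\cl O_{ij}$ for some $t_k\downarrow0$. Then $\Lambda(w)=L_{ij}(w)$ and $f'''(0;w)=f_i'''(0;w)$, and \eqref{eq:cancel} completes the proof.
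\end{proof}

\begin{example}[A cubic spline]
On $\R^2$, let $f=x_2^2(3x_1-x_2)$ for $0\le x_2\le x_1$, let $f=x_1^2(3x_2-x_1)$ for $0\le x_1\le x_2$, and let $f=0$ elsewhere. The jump across the diagonal is $(x_2-x_1)^3$, so $f$ is $C^1$. For $\tau=f$ and $u=(1,1)$, the sum in \eqref{eq:test} is $w_1^2-w_2^2$. Hence $f+\|\cdot\|^2$ is strongly convex and piecewise polynomial near $0$, but it is not fully amenable at $0$.
\end{example}

\section{Polyhedral Pieces}\label{sec:poly}

In this section $\Sigma$ is a fan, and all functions are considered near $0$. For $Z\in\Sigma$, let $U_Z$ be the complement of the union of the cones that do not contain $Z$. It is an open neighborhood of $\ri Z$. We construct representations one cone at a time, using the following coefficients.

\begin{lemma}\label{lem:cut}
Let $Z\in\Sigma$ with $\dim Z<n$, and let $\pi$ be the orthogonal projection onto $Z^\perp$. Let $a$ be $C^1$, with $a=0$ and $\nabla a=0$ on $\rb Z$. Then there is a $C^1$ function $\tilde a$ such that:
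\begin{itemize}
\item[a)] $\tilde a=a$ and $\nabla\tilde a=\nabla a$ on $Z$;
\item[b)] $\tilde a=0$ and $\nabla\tilde a=0$ outside $U_Z$;
\item[c)] $\tilde a$ is $C^\infty$ where $\pi x\ne0$, and $\|\pi x\|\,\|\nabla^2\tilde a(x)\|\to0$ as $\pi x\to0$.
\end{itemize}
In particular, $x\mapsto\tilde a(x)\pi x$ is $C^2$.
\end{lemma}

\begin{proof}
Take a Whitney partition for $\spn Z$. Let $a_Q$ be the affine Taylor polynomial of $a$ at a point of $\spn Z$ nearest to $\operatorname{supp}\chi_Q$. Put $\hat a=\sum_Q\chi_Qa_Q$ off $\spn Z$ and $\hat a=a$ on $\spn Z$. On $\operatorname{supp}\chi_Q$ we have $a_Q-a=o(\|\pi x\|)$ and $\nabla a_Q-\nabla a=o(1)$. Differentiating, and using $\sum_Q\chi_Q=1$, we find that $\hat a$ is $C^1$ and satisfies a) and c). If $\rb Z=\emptyset$, then $U_Z=\R^n$ and we are done.

Otherwise, put $d=\dist(\cdot\mid\rb Z)$. The sets $Z$ and $\R^n\setminus U_Z$ are finite unions of polyhedra that meet in $\rb Z$. By Hoffman's error bound, $d$ is at most a constant times the sum of the distances to these two sets. So no support in a sufficiently fine Whitney partition for $\rb Z$ meets both of them. Let $\chi$ be the sum of those members whose supports meet $Z$. Put $\tilde a=\chi\hat a$, and $\tilde a=0$ on $\rb Z$. Since $\hat a=o(d)$ and $\nabla\hat a=o(1)$ as $d\to0$, this function is $C^1$ and satisfies a) and b). Moreover $\|\pi x\|\le d$ and
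\[
\|\pi x\|\,\|\nabla^2\tilde a\|\le\|\pi x\|\,\|\nabla^2\hat a\|+C\,\frac{\|\pi x\|}{d}\Big(\|\nabla\hat a\|+\frac{|\hat a|}d\Big),
\]
which gives c). By c), the second derivatives of the $C^1$ map $\tilde a(x)\pi x$ extend continuously to $\spn Z$. Hence that map is $C^2$.
\end{proof}

\begin{theorem}\label{th:poly}
Let $f$ be $C^1$ near $0$ and equal to a $C^\infty$ function $f_\sigma$ on each chamber $\sigma$ of $\Sigma$. The following are equivalent:
\begin{itemize}
\item[a)] $f$ is fully amenable at $0$.
\item[b)] $f$ is balanced at every point near $0$.
\item[c)] $f\in\cA$.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:A} and Theorem \ref{th:nec}, only b) $\Rightarrow$ c) needs proof. We shall find $\psi\in\cA$ whose Hessian has the same jumps as that of $f$.

{\em Step 1: The jumps of $f$.} For each wall $W$, fix a normal $\nu_W$, and take all jumps in the direction of $\nu_W$. The difference of the two pieces adjacent to $W$ vanishes on $W$ together with its gradient. Taylor's formula in the direction $\nu_W$ gives a $C^\infty$ function $c_W$ such that this difference and $c_W\nu_W^2$ have the same Taylor series at every point of $W$.

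For $Z\in\Sigma$, let $\Sigma_Z$ be the fan of the cones $Z'+\spn Z$ with $Z\subset Z'\in\Sigma$. Let $\cJ_Z$ be the space of vectors $(\lambda_W)_{W\supset Z}$ for which some quadratic spline on $\Sigma_Z$ has the jumps $\lambda_W\nu_W^2$. Call a family of $C^1$ functions $(a_W)$ {\em admissible} if, for all $Z$ and all $x\in\ri Z$, the vector $(a_W(x))_{W\supset Z}$ and all its first partial derivatives belong to $\cJ_Z$.

We claim that $(c_W)$ is admissible. Let $x\in\ri Z$. For the values, use the spline $\frac12f''(x;\cdot)$. For the derivatives, put $d_W=\nabla c_W(x)$. The function $f'''(x;\cdot)$ has the jumps $6\,d_W\nu_W^2$. By b) and Lemma \ref{lem:test}, there are linear maps $\Lambda_\sigma$ on the chambers of $\Sigma_Z$ such that $\Lambda_\sigma(u)(w,w)$ has the jumps $6\,\nu_W(u)\nu_W(w)d_W(w)$. For a fixed vector $e$, consider the quadratic forms
\[
w\mapsto2\Lambda_\sigma(w)(w,e)-\Lambda_\sigma(e)(w,w).
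\]
Dropping the index $W$, their jumps are
\[
6\nu(w)\big(\nu(w)d(e)+\nu(e)d(w)\big)-6\nu(e)\nu(w)d(w)=6\,d(e)\,\nu(w)^2 .
\]
So they form a quadratic spline, and $(d_W(e))_{W\supset Z}\in\cJ_Z$, as claimed.

{\em Step 2: Realizing admissible families.} Say that $\psi\in\cA$ {\em realizes} $(a_W)$ if $\psi$ is $C^2$ in the interior of each chamber, its Hessian extends continuously to each closed chamber, and the Hessian jumps by $2a_W\nu_W\nu_W^T$ on $W$. We prove the following by downward induction on $k$: an admissible family can be realized if each $a_W$ and $\nabla a_W$ vanish on the faces of $W$ of dimension less than $k$. For $k=n$, take $\psi=0$.

Let $k<n$, and let $Z\in\Sigma$ have dimension $k$. Choose a basis $(\lambda^l)$ of $\cJ_Z$ and corresponding splines $h_l$. After subtracting from $h_l$ one of its pieces, we have $h_l=h_l\circ\pi$, where $\pi$ projects onto $Z^\perp$. Write the orthogonal projection of $(a_W(x))_{W\supset Z}$ onto $\cJ_Z$ as $\sum_lb_l(x)\lambda^l$. The $C^1$ functions $b_l$ vanish on $\rb Z$ together with their gradients. Let $\tilde b_l$ be given by Lemma \ref{lem:cut}, and put
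\[
\psi_Z(x)=\sum_l\tilde b_l(x)\,h_l(\pi x).
\]
Then $\psi_Z\in\cA$ by Lemma \ref{lem:A}. It vanishes on the chambers that do not contain $Z$. In the interior of every chamber its Hessian is
\[
\sum_l\tilde b_l\nabla^2h_l+\sum_l\big(\nabla\tilde b_l\nabla h_l^T+\nabla h_l\nabla\tilde b_l^T+h_l\nabla^2\tilde b_l\big).
\]
The second sum extends continuously to a neighborhood of $0$, by Lemma \ref{lem:cut} c). Hence $\psi_Z$ realizes the family given by $a^Z_W=\sum_l\tilde b_l\lambda^l_W$ for $W\supset Z$, and by $a_W^Z=0$ for the other walls.

This family is admissible. Indeed, at a point of $\ri Z'$ with $Z'\supset Z$, we use that restriction maps $\cJ_Z$ into $\cJ_{Z'}$. At all other points the family vanishes to first order. Furthermore, since $(a_W)$ is admissible, $a_W^Z$ and $a_W$ agree to first order on $\ri Z$ for $W\supset Z$. Therefore $a_W-\sum_{\dim Z=k}a_W^Z$ satisfies the hypothesis for $k+1$. This completes the induction.

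{\em Step 3: Conclusion.} By the case $k=0$, some $\psi\in\cA$ realizes $(c_W)$. The function $f-\psi$ is $C^1$, and its Hessian extends continuously across all walls. So $f-\psi$ is $C^2$, and $f\in\cA$.
\end{proof}

\section{Curved Walls}\label{sec:curved}

We now consider pieces that are arranged around one manifold of codimension two.

\begin{definition}[Simple edge]
A function $f$ has a {\em simple edge} at $\bar x$ if there are $C^\infty$ coordinates $(x_1,x_2,z)\in\R\times\R\times\R^{n-2}$ centered at $\bar x$, finitely many $C^\infty$ functions $\theta_j(x_1,z)$, and signs $\epsilon_j$ with the following properties near $\bar x$. The walls
\[
W_j=\{x_2=x_1\theta_j(x_1,z),\ \epsilon_jx_1\ge0\}
\]
meet only in $E=\{x_1=x_2=0\}$, and $f$ equals a $C^\infty$ function on each closed sector between consecutive walls. The edge is {\em algebraic} if the coordinates can be chosen so that all slopes $z\mapsto\theta_j(0,z)$ are semialgebraic.
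\end{definition}

Finitely many smooth hypersurfaces that meet only in their common boundary take this form after straightening the boundary and rotating. The edge is algebraic if they are semialgebraic. It is also algebraic if $n=2$, since the slopes are then constants.

Let $\cO$ be the ring of $C^\infty$ germs at $0$. Let $\cP$ be the space of $C^1$ germs that have $C^\infty$ pieces on the sets $\sigma\times\R^{n-2}$, where $\sigma$ runs through some fan in $\R^2$. Both $\cA$ and $\cP$ are $\cO$-modules. For $\theta\in\cO$, put
\[
T(\theta)=(x_2-\theta x_1)_+^2\,\mathbf 1_{\{x_1>0\}},\qquad
D(\theta)=T(\theta)-\theta\,T(1)-(1-\theta)\,T(0).
\]
Near $\{x_1=0,\ x_2>0\}$ we have $D(\theta)=(\theta^2-\theta)(x_1)_+^2$. It follows that $D(\theta)$ is $C^1$ and $PC^\infty$. Modulo $\cA$, these functions obey the rules of differentiation.

\begin{lemma}\label{lem:der}
Modulo $\cA$, the map $D$ is $\R$-linear, vanishes on constants, and satisfies $D(\theta\eta)\equiv\theta D(\eta)+\eta D(\theta)$. If $\theta=\theta(z)$ is $C^\infty$ and semialgebraic, then
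\begin{equation}\label{eq:chain}
D(\theta)\equiv\sum_l\frac{\p\theta}{\p z_l}\,D(z_l).
\end{equation}
\end{lemma}

\begin{proof}
For a constant $c$, the function $D(c)$ is a quadratic spline. For $t\in\R$, so is
\[
h_t(u,v)=\big(tu_+^2+(1-t)v_+^2-(tu+(1-t)v)_+^2\big)\mathbf 1_{\{u>v\}} .
\]
If $\theta(0)<\eta(0)$, then
\[
tD(\theta)+(1-t)D(\eta)-D(t\theta+(1-t)\eta)=h_t(x_2-\theta x_1,\,x_2-\eta x_1)\equiv0 .
\]
By symmetry, the left side is congruent to $0$ whenever $\theta(0)\ne\eta(0)$. For a constant $b$ and a large constant $c$, this yields $D(\theta+b)\equiv2D(\frac12(\theta+b+c))\equiv D(\theta)$. So the restriction $\theta(0)\ne\eta(0)$ can be removed, and $D$ is linear.

Next let $\theta(0)>1$, and put $u=x_2-\theta x_1$ and $v=\theta x_2-x_1$. Then $v+u=(\theta+1)(x_2-x_1)$ and $v-u=(\theta-1)(x_2+x_1)$. The quadratic spline
\[
u_+^2+v_+^2-\tfrac12(v+u)_+^2-\tfrac12(v-u)_+^2
\]
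vanishes where $u$ and $v-u$ have the same sign. Its product $h(u,v)$ with $\mathbf 1_{\{u\le0\le v-u\}}$ is therefore again a quadratic spline. We have $x_1\ge0$ on the sector $\{u\le0\le v-u\}$, and $x_1\le0$ on the opposite sector. Hence
\[
T(\theta)+\theta^2T(1/\theta)-\tfrac12(\theta+1)^2T(1)-\tfrac12(\theta-1)^2T(-1)=h(u,v).
\]
Replacing $T$ by $D$ does not change the left side. Thus $D(1/\theta)\equiv-\theta^{-2}D(\theta)$. Following Hua's argument \cite{Hua}, we apply this to
\[
\frac1\theta-\frac1{\theta+1}=\frac1{\theta^2+\theta}
\]
and obtain $D(\theta^2)\equiv2\theta D(\theta)$. Adding constants extends this to all $\theta$, and polarization gives the product rule.

By the Artin--Mazur theorem \cite[Theorem 8.4.4]{BCR}, a $C^\infty$ semialgebraic germ is a component of a smooth solution $\Theta(z)$ of a polynomial system $P(z,\Theta)=0$ whose Jacobian $\p_\Theta P$ is invertible at the base point. The rules above give $\p_\Theta P\,D(\Theta)+\p_zP\,D(z)\equiv0$. Solving for $D(\Theta)$ proves \eqref{eq:chain}.
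\end{proof}

\begin{lemma}\label{lem:form}
Let $p\in\cP$ and $c_j,\theta_j\in\cO$. If $p+\sum_jc_jD(\theta_j)$ is balanced at a point $e\in E$, then $\sum_jc_j(e)\nabla_z\theta_j(e)=0$.
\end{lemma}

\begin{proof}
Turn counterclockwise around $E$. Up to terms with zero Taylor series at $e$, each jump of each summand has the form $c\,\nu^2$, with $\nu$ linear in $(x_1,x_2)$, or the form $c_j(x_2-\theta_jx_1)^2$. The cubic Taylor terms at $e$ are, respectively,
\[
\nu(w)\cdot\nu(w)\ip{\nabla c}w\qquad\text{and}\qquad
\nu_j(w)\cdot\big(\nu_j(w)\ip{\nabla c_j}w-2c_jw_1\ip{\nabla\theta_j}w\big).
\]
Here $\nu_j(w)=w_2-\theta_jw_1$, and all coefficients are evaluated at $e$. In \eqref{eq:test}, take the coefficient of the $z_l$-component of $w$. This is a bilinear form in $(u_1,u_2)$ and $(w_1,w_2)$. Its antisymmetric part is a fixed nonzero multiple of $(u_2w_1-u_1w_2)\sum_jc_j\,\p\theta_j/\p z_l$, and it must vanish.
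\end{proof}

\begin{theorem}\label{th:edge}
Let $f$ be $C^1$ with an algebraic simple edge at $\bar x$. Then $f$ is fully amenable at $\bar x$ if and only if it is balanced at every point near $\bar x$.
\end{theorem}

\begin{proof}
Necessity is Theorem \ref{th:nec}. For sufficiency, Lemma \ref{lem:coord} allows us to use the coordinates of the definition. Put $n_j=x_2-\theta_jx_1$. The piece above $W_j$ minus the piece below it vanishes on $W_j$ together with its gradient. It therefore equals $c_jn_j^2$ on the half-space $\{\epsilon_jx_1\ge0\}$, for some $c_j\in\cO$. If $f_0$ is the piece on the sector containing the negative $x_2$-axis, then
\[
f=\psi_0+\sum_j\epsilon_jc_jT(\theta_j),\qquad\text{where}\quad\psi_0=f_0+\sum_{\epsilon_j=-1}c_j(n_j)_+^2\in\cA .
\]
The function $f-\psi_0-\sum_j\epsilon_jc_jD(\theta_j)$ is $C^1$ and is an $\cO$-linear combination of $T(0)$ and $T(1)$. So it belongs to $\cP$. Since $\psi_0$ is balanced by Theorem \ref{th:nec}, Lemma \ref{lem:form} shows that the functions
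\[
\omega_l=\sum_j\epsilon_jc_j\,\frac{\p\theta_j}{\p z_l}(0,z)
\]
vanish on $E$. Thus they lie in the ideal $\mathcal I\subset\cO$ generated by $x_1$ and $x_2$.

Write $\sim$ for congruence modulo $\cA+\cP$. For $\beta\in\cO$ we have
\[
T(x_2\beta)=(1-\beta x_1)^2T(0),\qquad T(1+(x_2-x_1)\beta)=(1-\beta x_1)^2T(1).
\]
So $D(x_2\beta)$ and $D(1+(x_2-x_1)\beta)$ belong to $\cP$. By Lemma \ref{lem:der}, $D(a)\sim0$ for all $a\in\mathcal I$. Then also $aD(\theta)\sim D(a\theta)-\theta D(a)\sim0$ for $a\in\mathcal I$ and $\theta\in\cO$. Using \eqref{eq:chain}, we conclude that
\[
f\sim\sum_j\epsilon_jc_jD(\theta_j(0,\cdot))\sim\sum_l\omega_lD(z_l)\sim0 .
\]
Hence $f=\psi+p$ with $\psi\in\cA$ and $p\in\cP$. The function $\psi=f-p$ is $PC^\infty$, so it is balanced by Theorem \ref{th:nec}. Therefore $p$ is balanced near $0$, and $p\in\cA$ by Theorem \ref{th:poly}.
\end{proof}

The proof uses algebraicity only through the chain rule \eqref{eq:chain}. That rule can fail for a transcendental function.

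\begin{theorem}\label{th:rational}
Let $r>1$. Near $\bar x=(0,0,2)\in\R^3$, the function
\[
f_r=D(z^r)-rz^{r-1}D(z)
\]
is $C^1$, has a simple edge with analytic pieces and walls, and is balanced at every point. It is fully amenable at $\bar x$ if and only if $r$ is rational.
\end{theorem}

\begin{proof}
The five walls have the distinct slopes $0,1,z,z^r,\infty$, so the edge is simple. Near a point off $E$, the function $f_r$ has the form $\phi+c\,n_+^2$ with smooth $\phi,c,n$, so it is balanced there. At $e=(0,0,z_0)$, let $\ell$ be the Taylor polynomial of $z^r$ at $z_0$ of degree $k\ge2$. Then
\begin{equation}\label{eq:jets}
f_r=D(\ell)-\ell'D(z)+O(\|\cdot-e\|^{k+2}).
\end{equation}
Lemma \ref{lem:der}, applied at $e$, shows that $D(\ell)-\ell'D(z)$ is fully amenable. So $f_r$ is balanced at $e$. For rational $r$, formula \eqref{eq:chain} gives $f_r\in\cA$.

Now let $r$ be irrational, and suppose that $f_r=g\circ H$ is a fully amenable representation at $\bar x$. Then $g$ is finite near $H(\bar x)$, and we may take its pieces $P_j$ to be the cells of a hyperplane arrangement. For $u$ near $H(\bar x)$ and small $d$,
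\[
g(u+d)=g(u)+\max_{j:\,u\in P_j}\ip{\nabla g_j(u)}d+q_u(d),
\]
where $q_u$ is PLQ and positively homogeneous of degree two. Let $Y_u$ be the subspace on which all linear forms in the maximum agree. Then $q_u$ is convex on $Y_u$. The jump of $\nabla g$ across a wall is normal to the wall, so $Y_u^\perp$ is spanned by some of the wall normals. Hence only finitely many pairs $(Y_u,q_u)$ occur.

Let $e=(0,0,z)$, $u=H(e)$ and $w=(x_1,x_2,0)$. As $f_r$ is differentiable, $H'(e)$ maps into $Y_u$. Comparing the terms of order $t^2$ in $f_r(e+tw)=g(H(e+tw))$ and using Lemma \ref{lem:cont}, we get
\begin{equation}\label{eq:second}
f_r(x_1,x_2,z)=q_u(H'(e)w)+\tfrac12M(e)(w,w).
\end{equation}
For real numbers $\theta$ and $\eta>1$, regard $D(\theta)-(r\theta/\eta)D(\eta)$ as a function of $(x_1,x_2)$. Let $\mathcal R$ be the set of $(\theta,\eta)$ for which this function is a quadratic form plus $q\circ L$, where $(Y,q)$ is one of the finitely many pairs and $L:\R^2\to Y$ is linear. By the Tarski--Seidenberg theorem, $\mathcal R$ is semialgebraic. By \eqref{eq:second}, it contains $(z^r,z)$ for all $z$ near $2$. No nonzero polynomial vanishes on this arc, because $r$ is irrational. So $\mathcal R$ has nonempty interior.

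Fix $\eta$ such that $(\theta,\eta)\in\mathcal R$ for an interval of values $\theta$. We can choose $(Y,q)$, $L$ and the quadratic form semialgebraically in $\theta$ \cite[Chapters 6 and 7]{vdD}. On a subinterval, $(Y,q)$ is constant and the other data are $C^2$. Then
\[
(x_1,x_2,\theta)\mapsto D(\theta)-(r\theta/\eta)D(\eta)
\]
is fully amenable, and hence balanced. The second term belongs to $\cP$. Lemma \ref{lem:form}, with $\theta$ as the coordinate along the edge, now gives the contradiction $1=0$.
\end{proof}

By \eqref{eq:jets}, at every point $f_r$ agrees to any finite order with a fully amenable function. Thus, for irrational $r$, the obstruction cannot be seen in any finite-order expansion at a single point.

\section{Moreau Envelopes in Constrained Optimization}\label{sec:con}

Let $C=\{x\in\R^n\mid c_i(x)\le0,\ i=1,\dots,m\}$, where the $c_i$ are $C^\infty$. Suppose that exactly $c_1$ and $c_2$ are active at $\bar x\in C$, and that their gradients there are linearly independent. The indicator function of $C$ is then fully amenable at $\bar x$. So is its smoothing $\frac1{2\mu}\sum_i(c_i)_+^2$ from \cite[Section 6]{BH}, which comes from the Moreau envelope of the outer function. We compare this with the Moreau envelope $\frac1{2\mu}\dist^2(\cdot\mid C)$ of the indicator function itself.

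For $i=1,2$, let $F_i=\{c_i=0\}$, and put $E=F_1\cap F_2$. At a point of $E$, let $\nu_i=\nabla c_i/\|\nabla c_i\|$ and $A_i=\nabla^2c_i/\|\nabla c_i\|$. Let $t_i$ be the unit vector that is tangent to $F_i$, is orthogonal to $E$, and points away from $C$. Thus $A_i(t_i,t_i)$ is the curvature of $F_i$ across the edge.

\begin{theorem}\label{th:moreau}
In this setting, if $\dist^2(\cdot\mid C)$ is fully amenable at $\bar x$, then, along $E$ near $\bar x$,
\begin{itemize}
\item[a)] $A_1(t_1,t_1)=A_2(t_2,t_2)=0$, and
\item[b)] the angle between $\nu_1$ and $\nu_2$ is constant.
\end{itemize}
The converse holds if $n=2$, or if $c_1$ and $c_2$ are semialgebraic.
\end{theorem}

\begin{proof}
Put $f=\dist^2(\cdot\mid C)$. The set $C$ is prox-regular at $\bar x$. So $f$ is $C^1$ near $\bar x$, and locally $p\in C$ is the projection of $x$ exactly when $x-p$ is normal to $C$ at $p$ \cite{PRT}. Hence $f$ has a simple edge, with the four walls $F_i\cap C$ and $\{e+s\nu_i(e)\mid e\in E,\ s\ge0\}$, $i=1,2$. In cyclic order, the pieces are $0$ and the squared distances to $F_1$, $E$ and $F_2$. The edge is algebraic under either hypothesis of the converse. Off $E$ there is locally at most one wall, so $f$ is balanced there. By Theorems \ref{th:nec} and \ref{th:edge}, it suffices to show that balance along $E$ is equivalent to a) and b).

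Fix $e\in E$, and write $w=\zeta+s_i\nu_i+r_it_i$ with $\zeta$ tangent to $E$. Thus $s_i$ and $r_i$ are linear forms in $w$. Let $a(\zeta)$ be the vector in $\spn\{\nu_1,\nu_2\}$ with $\ip{a(\zeta)}{\nu_i}=A_i(\zeta,\zeta)$ for $i=1,2$. Up to errors of order $\|w\|^4$,
\begin{align*}
\dist^2(e+w\mid F_i)&=s_i^2+s_iA_i(\zeta+r_it_i,\zeta+r_it_i),\\
\dist^2(e+w\mid E)&=\|w-\zeta\|^2+\ip{w-\zeta}{a(\zeta)} .
\end{align*}
On the four sectors, the cubic terms that are quadratic in $\zeta$ combine to $\ip{\Pi w}{a(\zeta)}$, where $\Pi$ is the projection onto the normal cone of $C$ at $e$. This expression has the balanced form, since $\Pi$ is piecewise linear. The remaining cubic term equals $s_ir_i\ell_i$ on the sector $\{s_i\ge0\ge r_i\}$, $i=1,2$, and vanishes on the other two sectors. Here
\[
\ell_i(w)=2A_i(t_i,\zeta)+A_i(t_i,t_i)\,r_i .
\]
For this term, the sum in \eqref{eq:test} is
\[
\big(s_1(u)r_1(w)-r_1(u)s_1(w)\big)\ell_1(w)+\big(r_2(u)s_2(w)-s_2(u)r_2(w)\big)\ell_2(w).
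\]
The orthonormal frames $(\nu_1,t_1)$ and $(\nu_2,t_2)$ have opposite orientations, so the two brackets are equal. Hence $f$ is balanced at $e$ if and only if $\ell_1+\ell_2=0$. Since $(r_1,r_2,\zeta)$ are independent coordinates, this means that a) holds at $e$ and that $A_1(t_1,\zeta)+A_2(t_2,\zeta)=0$ for all $\zeta$. Finally, if $\varphi\in(0,\pi)$ is the angle between the normals, then the derivative of $\ip{\nu_1}{\nu_2}$ in the direction $\zeta$ is $(A_1(t_1,\zeta)+A_2(t_2,\zeta))\sin\varphi$.
\end{proof}

\begin{example}[A half-ball]
Let $C=\{x\in\R^n\mid\|x\|\le1,\ x_1\le0\}$ with $n\ge2$. Condition a) fails at every point of the rim. Near such a point, $\dist^2(\cdot\mid C)$ is therefore not fully amenable. In particular, it cannot be written as a quadratic penalty function $\phi+\frac1{2\mu}\dist^2(h(\cdot)\mid K)$ with $\phi$ and $h$ of class $C^2$ and $K$ a polyhedron, in any number of constraints.
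\end{example}

\section{Final Remarks}

Among finite, piecewise $C^1$ functions, the convex composite functions are exactly those that admit gradient consistent smoothing. Full amenability is more restrictive. For differentiable functions with smooth pieces, we have shown that the additional restriction is precisely the balance law when the pieces are polyhedral or meet along an algebraic simple edge. The Moreau envelope of a fully amenable function can violate this law under the most favorable constraint qualification.

Two questions remain open here. We have not characterized full amenability for nondifferentiable functions. We also do not know whether balance is sufficient when curved semialgebraic walls meet in codimension three or more.

\end{document}
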